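# The Price of Exploring without Noise in Non-stationary Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of an unknown linear system whose dynamics have total variation $V$, or consist of $S$ constant pieces, over $T$ periods. Luo, Gupta and Kolar attain the optimal dynamic regret, $\tilde O(V^{2/5}T^{3/5})$ or $\tilde O(\sqrt{ST})$, by adding exploration noise to a feedback gain that rarely changes. For a stationary system the noise can be dropped while keeping $O(\log T)$ gain updates. We show that this fails under drift, and we determine the price up to logarithmic factors near every stabilizable system with a nonzero state matrix.

With $N$ gain updates and no added noise, the minimax regret is $V^{2/5}T^{3/5}+T(V/N)^{4/3}$. If the gain may instead travel a total distance $M$, it is $V^{2/5}T^{3/5}+V^{4/3}T^{2/3}/M$. For piecewise constant dynamics the answer depends on the dimension. Optimal regret requires about $\sqrt{ST}$ updates when the state is scalar, whereas $\tilde O(S)$ updates suffice in every higher dimension. The lower bounds allow arbitrary estimators and arbitrary adaptive restart rules.

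## 1 Introduction

Consider a Linear Quadratic Regulator (LQR) with unknown dynamics $\Theta_t=[A_t\ B_t]$,
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^d,$$
and known cost $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. Let $J^*(\Theta)$ be the optimal average cost of the stationary system $\Theta$. The dynamic regret is
$$\mathcal R=\mathbb E\sum_{t=1}^T\big(c_t-J^*(\Theta_t)\big).$$
Luo, Gupta and Kolar [9] showed that the optimal regret is $\tilde\Theta(V^{2/5}T^{3/5})$ under total variation $V$, and $\tilde\Theta(\sqrt{ST})$ with $S$ constant pieces. They also showed that a class of algorithms with a fixed restart schedule suffers regret $\Omega(V^{1/3}T^{2/3})$.

Their algorithm, Dyn-LQR, plays $u_t=\hat K_tx_t+\sigma_t\eta_t$ with fresh Gaussian noise $\eta_t$. Given a constant stabilizing controller, it changes $\hat K_t$ only $\tilde O(V^{4/5}T^{1/5})$ times [9, Section 7.3]. In the stationary problem the noise is optional, since optimistic algorithms play $u_t=K_tx_t$, change $K_t$ logarithmically often, and attain $\tilde O(\sqrt T)$ regret [1, 2]. One might therefore hope to remove the noise from [9] by pairing such an algorithm with a good restart rule.

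We show that the noise can be removed only at a polynomial price. Write the input as $u_t=K_tx_t$, and measure the activity of the controller by
$$N_T=\sum_{t<T}\mathbf 1\{K_{t+1}\ne K_t\}\qquad\text{or}\qquad M_T=\sum_{t<T}\|K_{t+1}-K_t\|.$$
Our main result, Theorem 1, gives the following rates up to logarithmic factors.

| Dynamics | Budget | Minimax regret | Budget for the unconstrained rate |
|---|---|---|---|
| variation $V$ | $N$ updates | $V^{2/5}T^{3/5}+T(V/N)^{4/3}$ | $V^{7/10}T^{3/10}$ |
| variation $V$ | path length $M$ | $V^{2/5}T^{3/5}+V^{4/3}T^{2/3}/M$ | $V^{14/15}T^{1/15}$ |
| $S$ pieces, $n=1$ | $N$ updates | $\sqrt{ST}+(ST)^{2/3}N^{-1/3}$ | $\sqrt{ST}$ |
| $S$ pieces, $n\ge2$ | $N$ updates | $\sqrt{ST}$ | $\tilde O(S)$ suffices |

In particular:

- A noise-free controller that updates as often as Dyn-LQR has regret $\tilde\Omega(V^{4/15}T^{11/15})$, however it chooses its update times.
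- The optimal gains travel a distance $O(V)$. A controller that travels no farther has regret $\Omega(V^{1/3}T^{2/3})$, the rate that [9] obtained for fixed schedules.
- For a scalar state and polylogarithmically many updates, a constant number of changes raises the regret from $\sqrt T$ to $\tilde\Omega(T^{2/3})$.

**Technical challenges and novelty.**

1. *Drift as a mask.* The authors of [9] observe that small drift can badly bias least squares when the design is ill-conditioned. We show that no estimator escapes this effect when the gain moves little. A small random walk in $A_t$ conceals a much larger change in $B_t$.
2. *Detection without updates.* Our algorithm holds the gain at a small random offset, which makes a change in $B_t$ visible unless the change is aligned with that offset. The chance of alignment is a small-ball probability in $\mathbb R^n$. This is the source of the dependence on dimension.
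3. *Reliable small probes.* A probe of amplitude $a$ can amplify drift by $1/a$. We validate each estimate on fresh random gains, and raise the amplitude only when the increase can be charged to the variation.

**Paper outline.** Section 2 discusses earlier work. Sections 3 and 4 give the model and the main theorem. Section 5 presents the algorithm, which Sections 6 and 7 analyze. Section 8 proves the lower bounds and can be read directly after Section 4.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Positive constants $c,C$ may change between lines. They depend only on the dimensions, on $Q,R$, and on the set $\mathcal C$ defined below. Tildes hide powers of $\log T$, and $T$ is assumed sufficiently large.

## 2 Related Work

**Learning and control of stationary LQR.** Square-root regret is attained by optimism [1, 2] and by certainty equivalence with added noise [14], and it is unavoidable [4, 14]. The underlying obstruction is a direction of parameter change that the optimal closed loop cannot see [12, 14]. Our lower bounds use the same direction.

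**Control under changing dynamics.** The closest work is [9], from which we take the model, the benchmark and the idea of concatenating hard instances. Minasyan et al. [11] treat adversarial disturbances using random exploratory inputs. Madhusudanarao and Singh [10] detect changes passively in minimum-variance control, assuming that every change is visible under the old gain. The changes that drive our bounds are invisible under that gain. To our knowledge, no earlier work gives minimax rates for non-stationary LQR under a budget on gain updates or gain movement.

**Bandits with switching and movement costs.** Dekel et al. [6] hide the gap between two arms behind a multi-scale random walk, so that only a switch is informative. Our masking argument adapts this idea to a setting where the mask itself consumes variation. Movement costs and switching budgets are studied in [8, 13].

**Dynamic regret for bandits and pricing.** Checks at randomly chosen scales come from [3, 5] and are also used in [9]. Keskin and Zeevi [7] study linear feedback with quadratic loss under drifting demand.

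## 3 Preliminaries – Stationary LQR

Let $Q,R\succ0$, and write $F(\Theta,K)=A+BK$. For a stabilizable $\Theta$, let $P^*(\Theta)$ solve the Riccati equation and let $K^*(\Theta)$ be the optimal gain. Both are smooth in $\Theta$.

Fix a stabilizable $\Theta_\circ=[A_\circ\ B_\circ]$ with $A_\circ\neq0$. Denote the corresponding matrices by $P_\circ$, $K_\circ$ and $F_\circ=F(\Theta_\circ,K_\circ)$. Then $F_\circ=(I+B_\circ R^{-1}B_\circ^\top P_\circ)^{-1}A_\circ\ne0$.

**Lemma 1** ([14, Lemma 2.1]). *For every $G\in\mathbb R^{n\times d}$,*
$$\frac{d}{db}K^*\big([A_\circ-bGK_\circ\ \ \ B_\circ+bG]\big)\Big|_{b=0}=-(R+B_\circ^\top P_\circ B_\circ)^{-1}G^\top P_\circ F_\circ .$$

Choose unit vectors $p\in\mathbb R^n$ and $v\in\mathbb R^d$ with $p^\top P_\circ F_\circ\ne0$. For $b\in\mathbb R$ and $g\in\mathbb R^n$, define
$$\Theta(b,g)=\Theta_\circ+p\,[\,g^\top-b\,v^\top K_\circ\ \ \ b\,v^\top].$$
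With $k=(K-K_\circ)^\top v$, we have
$$F(\Theta(b,g),K)=F(\Theta_\circ,K)+p\,(g+bk)^\top.\tag{1}$$
By Lemma 1 there is a matrix $\dot K\ne0$ such that, for small $b$ and $g$,
$$\|K^*(\Theta(b,g))-K_\circ-b\dot K\|\le C(|g|+b^2).\tag{2}$$
Thus $b$ moves the optimal gain, but a fixed gain reveals only $g+bk$.

## 4 Model and Preliminaries – Non-stationary LQR

We take $x_1=0$ and independent $w_t\sim\mathcal N(0,I_n)$. The sequence $\{\Theta_t\}$ is fixed in advance. It lies in the box $\mathcal C$ of matrices whose entries are within $r$ of those of $\Theta_\circ$, where $r>0$ is any sufficiently small constant. We write $V_{[s,t]}=\sum_{i=s}^{t-1}\|\Theta_{i+1}-\Theta_i\|$.

The matrix $F_\circ$ is a strict contraction in the norm $(x^\top P_\circ x)^{1/2}$. For small $r$ there are therefore a closed ball $\mathcal K$, containing $K^*(\mathcal C)$ in its interior, and a constant $\gamma<1$ such that $F(\Theta,K)$ is a $\gamma$-contraction in this norm on $\mathcal C\times\mathcal K$. In particular, the constant gain $K_\circ$ satisfies the stabilization assumption of [9], so our lower bounds apply to their model.

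A controller chooses $K_t$ from $x_1,\dots,x_t$ and a private random seed, and plays $u_t=K_tx_t$. The gain need not be bounded or stabilizing. Since $x_t\ne0$ almost surely for $t\ge2$, any control law has this form after the first step. Only the budget restricts the controller.

A *budget of $N$ updates* means that $\mathbb EN_T\le N$ on every sequence in the class under consideration. A *path length budget $M$* means that $\mathbb EM_T\le M$ on every such sequence. The controller knows $T$, $\mathcal C$, and $V$ or $S$.

**Theorem 1.** *There are constants $c,C$ such that the following hold for $1\le V\le cT$ and integers $4\le S\le cT$.*

*(a) With variation at most $V$ and a budget of $N\ge V$ updates, the minimax regret is*
$$\tilde\Theta\big(V^{2/5}T^{3/5}+T(V/N)^{4/3}\big).$$

*(b) With variation at most $V$ and a path length budget $M\ge V\log^CT$, it is*
$$\tilde\Theta\big(V^{2/5}T^{3/5}+V^{4/3}T^{2/3}/M\big).$$

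*(c) With at most $S$ pieces and a budget of $N\ge S\log^CT$ updates, it is*
$$\tilde\Theta\big(\sqrt{ST}+(ST)^{2/3}N^{-1/3}\big)\ \text{ if }n=1,\qquad \tilde\Theta\big(\sqrt{ST}\big)\ \text{ if }n\ge2.$$

Both directions of the proof use the control error $\varepsilon_t=u_t-K^*(\Theta_t)x_t$. Contraction and Cauchy–Schwarz give, for any controller and $s\le t$,
$$|x_t|^2\le C\gamma^{t-s}|x_s|^2+C\sum_{i=s}^{t-1}\gamma^{t-i}\big(|\varepsilon_i|^2+|w_i|^2\big).\tag{3}$$

**Lemma 2.** *For every controller and every sequence with variation at most $V$, where $V\ge1$,*
$$c\,\mathbb E\sum_{t<T}|\varepsilon_t|^2-CV\ \le\ \mathcal R\ \le\ C\,\mathbb E\sum_{t\le T}|\varepsilon_t|^2+CV.$$

The proof is in Appendix A. A sequence with $S$ pieces has variation at most $CS$, so the lemma covers that case too.

## 5 Algorithm Quiet-LQR

The algorithm keeps an estimate $\hat\Theta$, initially $\Theta_\circ$, and plays gains near $\hat K=K^*(\hat\Theta)$. Scheduled measurements remove small estimation errors. A passive monitor detects large ones.

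Let $\lambda$ be the least power of two above $\log^5T$. We use throughout that $\lambda$ exceeds any given constant. A *window* is an interval $I$ with $|I|\ge\lambda$ on which the gain is constant. Its ordinary least squares (OLS) estimate is
$$\hat F_I=\Big(\sum_{t\in I}x_{t+1}x_t^\top\Big)\Big(\sum_{t\in I}x_tx_t^\top\Big)^{-1}.$$

The parameters are accuracies $0<\delta\le\bar\delta\le1$, an offset size $\sigma$, a time scale $\tau$, and an exponent $\alpha\in\{1,2\}$. We put $\theta=\sigma\bar\delta$ and require
$$\theta\le a_*\delta,\qquad \theta^{-2}\le\tau\le T.\tag{4}$$
Here $a_*\le1$ is a constant small enough that all gains below lie in $\mathcal K$. Each occurrence of $\xi$ is a fresh uniform draw from $[-1,1]^{d\times n}$.

**Hold$(\bar K,h)$.** Play consecutive *runs* of lengths $\lambda,2\lambda,4\lambda,\dots,h$. Each run uses its own gain $K=\bar K+\sigma\xi$.

For a window $I$ in the current run, let $Z_I=\hat F_I-F(\hat\Theta,K)$. Let $Z^-$ be this residual for the whole preceding run, with $Z^-=0$ in the first run. Stop with an *alarm* as soon as some window satisfies
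$$\|Z_I\|>\lambda^6\big(\bar\delta+|I|^{-1/2}\big)\quad\text{or}\quad\|Z_I-Z^-\|>\lambda^6\big(\theta+|I|^{-1/2}\big).\tag{5}$$
If there is no alarm, return the gain and the OLS estimate of the last run.

**Measure$(\Delta)$.** Make *attempts* with amplitudes $a=\theta/\Delta,\ 2\theta/\Delta,\ 4\theta/\Delta,\dots$. In each attempt, let $h$ be the least power of two that is at least $\lambda(a\Delta)^{-2}$.

1. *Fit.* Obtain $(K^0,\hat F^0)$ from Hold$(\hat K,h)$. For $i=1,\dots,d$, obtain $(K^i,\hat F^i)$ from Hold$(\hat K+4da\,e_ie_1^\top,h)$. Define $\tilde\Theta=[\tilde A\ \tilde B]$ by
$$\tilde B(K^i-K^0)e_1=(\hat F^i-\hat F^0)e_1\quad(i\le d),\qquad \tilde A=\hat F^0-\tilde BK^0.$$
2. *Check.* Repeat $\lambda$ times: obtain $(K,\hat F)$ from Hold$(\hat K+a\xi,h)$, and check that $\|\hat F-F(\tilde\Theta,K)\|\le\lambda^2a\Delta$.

An alarm or a violated check makes the attempt *fail*, and the next attempt starts. The attempt with $a>a_*/2$ is *final*: it ignores alarms and skips the checks.

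The first attempt that does not fail *completes* the call. Its estimate $\tilde\Theta$ is clipped entrywise to $\mathcal C$. Each entry of $\hat\Theta$ then moves the least distance needed to lie within $\lambda^4\Delta$ of the corresponding entry of $\tilde\Theta$.

**Main loop.** Divide time into *frames* of length $\lceil\lambda^3\tau\rceil$. In each frame:

1. Draw $\Delta$ from the values $2^{-j}\bar\delta\in[\delta,\bar\delta]$, with probability proportional to $\Delta^\alpha$. Make the *scheduled call* Measure$(\Delta)$.
2. Run Hold$(\hat K,\infty)$, which we call *idling*. On an alarm, make the *triggered call* Measure$(\bar\delta)$ and then resume idling.
3. When the frame ends, abandon whatever is running.

A call lasts at most $C\lambda^2\theta^{-2}$ steps, so the scheduled call fits inside a full frame. Each call and each idling period contains $\tilde O(1)$ runs.

## 6 Estimation Error for OLS under a Fixed Gain

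Let $\mathcal G_t$ be the event that $|x_s|\le\log T$ for all $s\le t$, and that every interval $I\subseteq[1,t]$ with $|I|\ge\lambda$ satisfies
$$\sum_{s\in I}x_sx_s^\top\succeq\tfrac12|I|\,I_n,\qquad\Big\|\sum_{s\in I}w_sx_s^\top\Big\|\le|I|^{1/2}\log^2T.$$

**Lemma 3.** *Suppose all gains lie in $\mathcal K$. Then $\mathbb P(\mathcal G_T)\ge1-T^{-3}$. Let $I$ be a window with gain $K$ that ends at $t$, and let $\Theta=[A\ B]$ satisfy $\|\Theta_s-\Theta\|\le D$ for all $s\in I$.*

*(i) On $\mathcal G_t$, we have $\|\hat F_I-F(\Theta,K)\|\le\lambda(D+|I|^{-1/2})$.*

*(ii) Consider a second trajectory with the same noise and with gain $K'$ on $I$. Suppose both trajectories satisfy $\mathcal G_t$, and their gains differ by at most $\|K-K'\|$ at all times up to $t$. Then*
$$\|\hat F_I-\hat F_I'-B(K-K')\|\le\lambda\big(D\|K-K'\|+|I|^{-1/2}\big).$$

The proof is in Appendix B. In part (ii) the drift is multiplied by $\|K-K'\|$. This allows a random offset to expose an error even when the offset is much smaller than the drift.

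**Lemma 4.** *Suppose the controller draws $\xi$ and plans to add $a\xi$ to a prescribed sequence of gains until the end $t$ of a window $I$. Let $K$ be the resulting gain on $I$, and let $\Theta,D$ be as in Lemma 3. Suppose that the prescribed gains, $I$, $\Theta$, a model $\Theta'=[A'\ B']$, a matrix $Z$ and a number $y\ge\lambda|I|^{-1/2}$ are fixed before the draw, and that $\|B-B'\|>\lambda^2D$.*

*Then the conditional probability that the plan is carried out, $\mathcal G_t$ holds, and $\|\hat F_I-F(\Theta',K)-Z\|\le y$ is at most*
$$\Big(\frac{Cy}{a\|B-B'\|}\Big)^n.$$

*Proof.* Some column $i$ of $B-B'$ has norm at least $\|B-B'\|/\sqrt d$. Condition on the noise and on all rows of $\xi$ except row $i$. Suppose two values of that row, differing by $z\in\mathbb R^n$, both give the event. Lemma 3(ii) yields
$$a|z|\,\|B-B'\|/\sqrt d\le3y+\lambda Da|z|.$$
The last term is at most half of the left side. So the values that give the event form a set of diameter at most $Cy/(a\|B-B'\|)$ in $\mathbb R^n$. ∎

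Write $\mathrm{err}_t=\|\hat\Theta_t-\Theta_t\|$, where $\hat\Theta_t$ is the estimate in force at time $t$.

**Lemma 5.** *On an event $\mathcal G\subseteq\mathcal G_T$ of probability at least $1-T^{-2}$, the path of $\hat\Theta_t$ has length $\tilde O(1+V_{[1,T]})$. Moreover, on $\mathcal G$, if a call Measure$(\Delta)$ began at $s$ and was completed before $t$, then:*

*(i) $\mathrm{err}_t\le\lambda^5(\Delta+V_{[s,t]})$;*

*(ii) an alarm on a window $I$ ending at $t$ implies $V_{[s,t]}\ge\theta+|I|^{-1/2}$;*

*(iii) the failure at $t$ of an attempt with amplitude $a$ and accuracy $\Delta'$ implies $V_{[s,t]}\ge a\Delta'/\lambda$.*

*Proof.* **Accuracy of a call.** Consider an attempt with parameters $a,\Delta$. Let $\Theta$ be the system at its start and $D$ the variation over its scheduled span.

Since $\sigma\le a$, the matrix with columns $(K^i-K^0)e_1$ is within $2da$ of $4da\,I_d$. Lemma 3(i) therefore gives
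$$\|\tilde\Theta-\Theta\|\le C\lambda(\Delta+D/a),\qquad\|F(\tilde\Theta,K)-F(\Theta,K)\|\le C\lambda(a\Delta+D),\tag{6}$$
where the second bound holds for every gain $K$ that the attempt can use. In particular, no check is violated if $D\le a\Delta$.

Suppose $\|\tilde B-B\|\ge\lambda^3(\Delta+D)$. Apply Lemma 4 to each check, drawing the offsets inside its Hold first. Each check passes, with $\mathcal G_t$ intact, with conditional probability at most $1/2$. So all of them pass on $\mathcal G_T$ with probability at most $2^{-\lambda}$.

Define $\mathcal G$ by removing these events from $\mathcal G_T$, for each of the at most $T$ attempts. Final attempts have $a>a_*/2$ and are covered by (6). Using the definition of $\tilde A$, we conclude that on $\mathcal G$ every completed call satisfies
$$\|\tilde\Theta-\Theta_{t'}\|\le\lambda^4(\Delta+D)$$
at its last step $t'$. Clipping preserves this bound.

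**Path length and part (i).** Fix an entry with true value $\vartheta$ at time $t'$. The update projects its estimate $\hat\vartheta$ onto an interval of length $2\lambda^4\Delta$ whose distance from $\vartheta$ is at most $\lambda^4D$. Comparing with the point of that interval nearest to $\vartheta$ shows that the new value $\hat\vartheta^+$ obeys
$$|\hat\vartheta^+-\vartheta|\le2\lambda^4(\Delta+D),\qquad|\hat\vartheta^+-\vartheta|+|\hat\vartheta^+-\hat\vartheta|\le|\hat\vartheta-\vartheta|+2\lambda^4D.$$
Calls occupy disjoint intervals, and between updates the error grows by at most the variation. Summing the second inequality over all calls bounds the path length. Starting from the first inequality and summing the second over later calls gives (i).

**Parts (ii) and (iii).** Suppose $V_{[s,t]}<\theta+|I|^{-1/2}$. The preceding run, if there is one, has length at least $|I|/2$, and its gain is within $C\sigma$ of the current gain. Lemma 3(i) gives
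$$\|Z_I\|\le C\,\mathrm{err}_t+C\lambda(\theta+|I|^{-1/2}),\qquad\|Z_I-Z^-\|\le C\sigma\,\mathrm{err}_t+C\lambda(\theta+|I|^{-1/2}).$$
By (i), both are below the thresholds in (5). In a first run, $|I|=\lambda$ and $\|Z_I\|\le C\lambda$, so there is no alarm either. This proves (ii).

A failed attempt has either a violated check or an alarm on a window with $|I|\le2\lambda(a\Delta')^{-2}$. Both imply (iii). ∎

## 7 Regret Upper Bound for Quiet-LQR

Let $\alpha(\Delta)=\alpha$ for $\Delta\le\bar\delta$, and $\alpha(\Delta)=\min(n,2)$ for $\Delta>\bar\delta$.

**Theorem 2.** *Suppose the sequence has variation at most $V$, where $V\ge1$, and at most $S$ pieces, where $S=T$ is allowed. Put $\Gamma=\min(V/\theta,S)$. Under (4), Quiet-LQR satisfies*
$$\mathbb EN_T=\tilde O(T/\tau+\Gamma),\qquad\mathbb EM_T=\tilde O\big((V+\theta T/\tau)/\bar\delta\big),$$
$$\mathcal R=\tilde O\Big(V+T(\delta^2+\sigma^2)+\frac{T\delta^{\alpha-2}}{\tau\bar\delta^{\alpha}}+\frac\Gamma{\bar\delta^2}+\max_{\delta\le\Delta\le1}\tau\Delta^2\min\Big(\frac V\Delta,S\Big)\Big(\frac{\bar\delta}\Delta\Big)^{\alpha(\Delta)}\Big).$$

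The gains are bounded and the states have bounded fourth moments. The complement of $\mathcal G$ thus contributes $O(1)$ to each bound, and we work on $\mathcal G$.

### 7.1 Bounding the Number of Updates and the Path Length

There are $O(T/\tau)$ scheduled calls. For each triggered call, consider the interval from the start of the preceding call to the alarm. These intervals are disjoint, and each has variation at least $\theta$ by Lemma 5(ii). Hence there are at most $\Gamma$ triggered calls, which bounds $N_T$.

The nominal gain $\hat K$ travels $\tilde O(V)$ by Lemma 5. The offset from it travels $\tilde O(\sigma)=\tilde O(\theta/\bar\delta)$ in each idling period, and $\tilde O(1)$ in the first call.

For a later call Measure$(\Delta)$, let $D$ be the variation from the start of the last completed call to the end of this one. Its largest amplitude is either $\theta/\Delta$ or twice that of a failed attempt. By Lemma 5(iii), its offset travels $\tilde O((\theta+D)/\Delta)$.

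For triggered calls, $\Delta=\bar\delta$ and the values of $D$ sum to at most $2V$. For a scheduled call, $D$ is at most the deterministic variation over two consecutive frames, and $\mathbb E[1/\Delta]=\tilde O(1/\bar\delta)$. Summing gives the bound on $M_T$.

### 7.2 Bounding the Total Squared Estimation Error

Fix a level $\Delta=2^j\bar\delta\in[\delta,1]$ with $j\in\mathbb Z$. Call a time $t$ *bad* if $\mathrm{err}_t\ge\lambda^8\Delta$ and $t$ is not in a final attempt.

**Lemma 6.** *Let $\mathcal J$ be a deterministic interval with variation at most $\Delta$. The expected number of bad times in $\mathcal J$, counted on $\mathcal G$, is $\tilde O\big(\tau(\bar\delta/\Delta)^{\alpha(\Delta)}\big)$.*

*Proof.* By Lemma 5(i), there are no further bad times in $\mathcal J$ once a call of accuracy at most $\Delta$ has both begun and been completed there. If $\Delta\le\bar\delta$, each frame independently schedules such a call with probability at least $\frac12(\Delta/\bar\delta)^\alpha$. This proves the claim for these levels.

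Now let $\Delta>\bar\delta$, so that any call is accurate enough. Call a run *relevant* if its scheduled span meets $\mathcal J$ and, when it starts, no call has yet both begun and been completed in $\mathcal J$. Relevance is determined before the run draws its offset.

There are only $\tilde O(1)$ relevant runs:

- Those that start inside $\mathcal J$ belong to at most one idling period and three calls. The calls are one already in progress, one abandoned at the end of a frame, and one that completes.
- A run of scheduled length $h\ge2\lambda$ directly follows a full run of length $h/2$. So at most three runs of each such length start before $\mathcal J$ and are scheduled to reach it. At most $\lambda$ runs of length $\lambda$ do so.

Condition on the past at the start of a relevant run outside a final attempt. Let $t_1$ be its first scheduled time in $\mathcal J$, and put $\Theta=\Theta_{t_1}$. The run can have a bad time in $\mathcal J$ only if $\|\hat\Theta-\Theta\|\ge\lambda^8\Delta/2$. To spend more than $h\ge\lambda$ steps in $\mathcal J$, it must pass both tests in (5) on the window $[t_1,t_1+h)$.

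We claim that this happens on $\mathcal G$ with probability at most
$$\min\Big\{1,\Big(\frac{\theta+h^{-1/2}}{\sigma\Delta}\Big)^{n}\Big\}.\tag{7}$$
If $\|\hat B-B\|\ge\lambda^7\Delta$, this is Lemma 4 applied to the second test. Otherwise $\|F(\Theta,K)-F(\hat\Theta,K)\|\ge\lambda^8\Delta/4$. In that case Lemma 3(i) shows that the first test raises an alarm whenever $h\ge\Delta^{-2}$, and (7) equals one for smaller $h$.

Lower the exponent in (7) to $\min(n,2)$ and sum over $h\le\lceil\lambda^3\tau\rceil$. Since $\tau^{-1/2}\le\theta$, the sum is $\tilde O(\tau(\bar\delta/\Delta)^{\min(n,2)})$. This bound also absorbs the first $\lambda$ steps, because $\tau\bar\delta^2\ge1$. ∎

The horizon can be split into $O(\min(V/\Delta,S))$ such intervals. Multiply their bad-time counts by $\tilde O(\Delta^2)$ and sum over the $O(\log T)$ levels. Outside final attempts, this bounds $\mathbb E\sum_t\mathrm{err}_t^2$ by $\tilde O(T\delta^2)$ plus the last term of Theorem 2.

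### 7.3 Regret Decomposition and Tuning

On $\mathcal G$ we have $|\varepsilon_t|^2=\tilde O(\|K_t-K^*(\hat\Theta_t)\|^2+\mathrm{err}_t^2)$. The offsets during idling contribute $\tilde O(T\sigma^2)$.

An attempt lasts $\tilde O((a\Delta)^{-2})$ steps and has offsets of size $O(a)$. So the offsets of a call, together with the whole loss of its final attempt, contribute $\tilde O(\Delta^{-2})$. For a scheduled call, $\mathbb E\Delta^{-2}=\tilde O(\delta^{\alpha-2}\bar\delta^{-\alpha})$. Lemma 2 now completes the proof of Theorem 2. ∎

*Proof of the upper bounds in Theorem 1.* Let $\nu=V/T$, and let $\Lambda$ be a sufficiently large power of $\log T$.

For (a) and (b), we choose $\delta\ge\nu^{1/5}$ and $\sqrt\delta\le\bar\delta\le\min(1,\delta^2\nu^{-1/3})$, and set
$$\alpha=1,\qquad\sigma=\delta^2/\bar\delta^2,\qquad\theta=\delta^2/\bar\delta,\qquad\tau=\theta/\nu.$$
Condition (4) holds if $\sqrt\delta\le a_*$. Since $\sigma\le\delta$ and $V/\delta^3\le T\delta^2$, Theorem 2 gives
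$$\mathcal R=\tilde O(T\delta^2),\qquad\mathbb EN_T=\tilde O(V\bar\delta/\delta^2),\qquad\mathbb EM_T=\tilde O(V/\bar\delta).$$

- For (a), take $\delta=\max\{\nu^{1/5},(\Lambda V/N)^{2/3}\}$ and $\bar\delta=\sqrt\delta$. If $\sqrt\delta>a_*$, the constant gain $K_\circ$, whose regret is $O(T)$, already meets the bound.
- For (b), take $\delta^2=\max\{\nu^{2/5},\Lambda V\nu^{1/3}/M\}$ and $\bar\delta=\delta^2\nu^{-1/3}$. When $M\ge\Lambda V$ we have $\bar\delta\le1$, and $\delta\le\nu^{1/6}$ is small.

For (c), take $\alpha=2$, $\tau\le T/S$, $\bar\delta=1/(\sigma\sqrt\tau)$ and $\delta=\min(\sigma,\bar\delta)$. Condition (4) holds if $\max(\sigma,\bar\delta)\le a_*$. Theorem 2 gives $\mathbb EN_T=\tilde O(T/\tau)$ and
$$\mathcal R=\tilde O\big(T\sigma^2+S/\sigma^2+\mathbf 1\{n=1\}\,S\sqrt\tau/\sigma\big).$$

- For $n\ge2$, take $\tau=T/S$ and $\sigma=(S/T)^{1/4}$.
- For $n=1$, take $\tau=\max\{\Lambda T/N,\ C\sqrt{T/S}\}$ and $\sigma=(S\sqrt\tau/T)^{1/3}$. Then $\sigma\le(S/T)^{1/6}$ and $\bar\delta=(T/(S\tau^2))^{1/3}$ are small, and $\mathcal R=\tilde O((S^2T\tau)^{1/3})$. ∎

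## 8 Regret Lower Bounds

**Theorem 3.** *The lower bounds in Theorem 1 hold without logarithmic factors, for all $N\ge V$ in (a), all $M\ge V$ in (b), and all $N\ge S$ in (c).*

To see where the exponent $4/3$ comes from, suppose the regret per step is $\delta^2$. The offset $k$ in (1) is then typically of size $\delta$, so a random $g$ of size $\Delta\delta$ conceals $b=\Delta$ until the next update. Use order $N$ episodes, and put $b=\Delta$ in a fraction $q=\delta^2/\Delta^2$ of them. The variation is of order $N(\Delta\delta+\delta^2/\Delta)$, which is smallest at $\Delta=\sqrt\delta$. This gives $V\asymp N\delta^{3/2}$.

The formal proof uses a standard stopping argument for the Hellinger affinity $\int\sqrt{dP\,dP'}$.

**Lemma 7.** *Let $P,P'$ be laws of a finite sequence. Suppose the conditional laws of the $j$th element have affinity at least $1-i_j$, where $i_j\ge0$ is a function of the earlier elements. Then every event $\mathcal A\subseteq\{\sum_ji_j\le\iota\}$ satisfies $|P(\mathcal A)-P'(\mathcal A)|\le\sqrt{2\iota}$.*

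*Proof.* We may assume $\iota\le1$. Stop the sequence just before the first element that would take the running sum above $\iota$. Backward induction, using $(1-y)(1-z)\ge1-y-z$, shows that the stopped laws have affinity at least $1-\iota$. Their total variation distance is thus at most $\sqrt{2\iota}$. The stopped sequence determines whether $\mathcal A$ occurs. ∎

### 8.1 Masking by a Random Walk

**Instance.** Fix integers $1\le m\le\ell$ with $\ell\ge2$, and positive numbers $\Delta$, $\rho$ and $q\le1/2$. Put $\delta=\Delta\sqrt q$. The horizon begins with $E=\lfloor(T-1)/H\rfloor$ *episodes* of length $H=m\ell$, each made of $m$ blocks of length $\ell$. Afterwards the system is $\Theta_\circ$.

An episode is *open* if fewer than $10qE$ earlier episodes had $b=\Delta$. An open episode has $b=\Delta$ with probability $q$. In all other cases $b=0$. In block $j$ of an episode the system is $\Theta(b,g_j)$, where
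$$g_j=\rho(\zeta_1+\dots+\zeta_j).$$
The $\zeta_j$ are drawn afresh in each episode, independently, with density $\varphi(z)=\prod_i\cos^2(\pi z_i/2)$ on $[-1,1]^n$.

If $qE\ge1$, every realization has variation at most $CE(m\rho+q\Delta)$.

**Lemma 8.** *The following holds for every sufficiently small constant $c_0>0$. Suppose $E\ge1$ and*
$$\Delta\le c_0,\qquad m\rho\le c_0\delta,\qquad\Delta\delta\le c_0\rho.\tag{8}$$
*Suppose also that one of these conditions holds.*

*(A) For some $\mu\ge0$ with $\Delta\mu(\rho^{-1}+\sqrt\ell)\le c_0$, the expected number of episodes within which the gain travels more than $\mu$ is at most $c_0E$.*

*(B) $H\Delta^2\delta^2\le c_0$.*

*Then the instance lies in $\mathcal C$, and $\mathbb E\sum_{t<T}|\varepsilon_t|^2\ge c_0EH\delta^2$, where the expectation includes the instance.*

*Proof.* In this proof the constants $c,C,C_1$ do not depend on $c_0$. Membership in $\mathcal C$ follows from (8), as does the bound $H\delta^2\le\ell$. Suppose that the bound on the loss fails.

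Pick an episode uniformly at random. Let $s_1<\dots<s_m$ be the starts of its blocks, and let $\mathcal L$ be the sum of $|\varepsilon_t|^2$ over the episode. By Markov's inequality, the episode is open with probability at least $0.9$.

Let $\mathbb P_0$ and $\mathbb P_\Delta$ be the laws given that it is open and has $b=0$ or $b=\Delta$, respectively. The episode index, the controller's seed and the history through $x_{s_1}$ have the same law under both. We have
$$\mathbb E_0\mathcal L\le3c_0H\delta^2,\qquad\mathbb E_\Delta\mathcal L\le2c_0H\Delta^2.\tag{9}$$

**Step 1: A likely event under $\mathbb P_0$.** Define
$$X=\max_j\sum_{t\in\text{block }j}|x_t|^2,\qquad Y=\sum_{t\in\text{episode}}|u_t-K_\circ x_t|^2.$$
Averaging (3) over the episode starts gives $\mathbb E_0|x_{s_1}|^2\le C(1+H\delta^2)\le C\ell$. The largest block sum of $|w_t|^2$ has mean at most $n\ell+\sqrt{2nm\ell}\le C\ell$. Applying (3) inside the episode therefore gives $\mathbb E_0X\le C\ell$.

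By (2), $Y\le2\mathcal L+C(m\rho)^2mX$ when $b=0$. Hence $\mathbb E_0Y\le Cc_0H\delta^2$.

Next let $G$ be any matrix determined at time $s_1$, and let $z$ be its top right singular vector. For $t>s_1$, the variable $z^\top x_t$ is conditionally Gaussian with variance one, so $\mathbb P_0(|z^\top x_t|\le1/200)\le1/200$. By Markov's inequality, with probability at least $0.99$ this happens at no more than half of these times. In that case
$$\sum_{t\in\text{episode}}|Gx_t|^2\ge cH\|G\|^2.\tag{10}$$

Let $\mathcal A$ be the event that:

- $X\le C_1\ell$ and $Y\le C_1c_0H\delta^2$;
- (10) holds for $G=\dot K$ and for $G=K_{s_1}-K_\circ$;
- in case (A), the gain travels at most $\mu$ within the episode.

For large $C_1$ and small $c_0$, we have $\mathbb P_0(\mathcal A)\ge0.9$. The event depends only on states and gains. In case (A) it implies $cH\|K_{s_1}-K_\circ\|^2\le2Y+2\mu^2mX$, and so
$$\|K_{s_1}-K_\circ\|\le C(\delta+\mu).\tag{11}$$

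**Step 2: The event is also likely under $\mathbb P_\Delta$.** Condition on the episode index, the seed and the history through $x_{s_1}$. Put $k_t=(K_t-K_\circ)^\top v$. Let $\bar k_j=k_{s_j}$ in case (A) and $\bar k_j=0$ in case (B), with $\bar k_0=0$ in both cases.

For the analysis only, insert $y_j=g_j+b\bar k_j$ into the record just after $x_{s_j}$, and put $y_0=0$. By (1), the extended record evolves as
$$y_j=y_{j-1}+b(\bar k_j-\bar k_{j-1})+\rho\zeta_j,$$
$$x_{t+1}=F(\Theta_\circ,K_t)x_t+p\,\langle y_j+b(k_t-\bar k_j),x_t\rangle+w_t\qquad(t\in\text{block }j).$$

Both the standard Gaussian density and $\varphi$ have affinity at least $1-C|z|^2$ with their translates by $z$. For $\varphi$, this holds because $\sqrt\varphi$ is Lipschitz with compact support. Lemma 7 therefore applies with
$$\sum i=C\Delta^2\sum_{j=1}^m\Big(\frac{|\bar k_j-\bar k_{j-1}|^2}{\rho^2}+\sum_{t\in\text{block }j}\langle k_t-\bar k_j,x_t\rangle^2\Big).$$

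In case (B), this sum is at most $C\Delta^2Y\le Cc_0^2$ on $\mathcal A$. In case (A), the distances travelled in the separate blocks sum to at most $\mu$ on $\mathcal A$, so their squares sum to at most $\mu^2$. Together with (11), this bounds the sum by
$$C\Delta^2\Big(\frac{\delta^2+\mu^2}{\rho^2}+\mu^2\ell\Big)\le Cc_0^2.$$
In both cases $\mathbb P_\Delta(\mathcal A)\ge0.8$.

**Step 3: The event is costly under $\mathbb P_\Delta$.** On $\mathcal A$, the triangle inequality, (2) and (10) give
$$\sqrt{\mathcal L}\ge c\Delta\sqrt H-\sqrt Y-C\big(\max_j|g_j|+\Delta^2\big)\sqrt H.\tag{12}$$
By (8), the subtracted terms total at most $C\sqrt{c_0}\,\Delta\sqrt H$. Hence $\mathbb E_\Delta\mathcal L\ge cH\Delta^2$, which contradicts (9) for small $c_0$. ∎

### 8.2 Choosing the Scales

Fix $c_0$, and let constants depend on it from now on. Choose a small constant $\beta$, and then take $\nu=V/T$ and $S/T$ sufficiently small. Whenever $m=1$ we set $\rho=\Delta\delta/c_0$, so that (8) reduces to $\Delta\le c_0^2$.

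In every case below, $T\delta^2$ is at least $cV^{2/5}T^{3/5}$ or $c\sqrt{ST}$. It therefore dominates the additive term in Lemma 2. Lemma 8 then gives a deterministic sequence on which $\mathcal R\ge cT\delta^2$.

**The unconstrained terms.** These are local versions of the bounds in [9]. Take $m=1$ and $q=1/2$, and use condition (B).

- With $\ell=\lceil\nu^{-4/5}\rceil$ and $\Delta=\beta\nu^{1/5}$, the variation is at most $C\beta V\le V$, and $\mathcal R\ge cV^{2/5}T^{3/5}$.
- With $\ell=\lceil T/(S-1)\rceil$ and $\Delta=\beta(S/T)^{1/4}$, there are at most $S$ pieces, and $\mathcal R\ge c\sqrt{ST}$.

**Part (a).** We may assume $N\le V^{7/10}T^{3/10}$, since otherwise the unconstrained term dominates. Take
$$m=1,\qquad\ell=\lfloor c_0T/(4N)\rfloor,\qquad q=\tfrac12(V/N)^{2/3},\qquad\Delta=\beta(V/N)^{1/3}.$$
Then $\ell\ge2$, $N/c_0\le E\le8N/c_0$ and $qE\ge1$. Condition (A) holds with $\mu=0$. The variation is at most $CN(\Delta\delta+q\Delta)\le C\beta V\le V$. Finally, $T\delta^2=\frac12\beta^2T(V/N)^{4/3}$.

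**Part (b).** We may assume $M\le V^{14/15}T^{1/15}$. Then $\chi=(\nu^{1/3}V/M)^{1/2}$ lies in $[\nu^{1/5},\nu^{1/6}]$. Take
$$q=\tfrac12,\qquad\ell=\lceil\nu^{-2/3}\rceil,\qquad m=\lceil\beta\chi\nu^{-1/3}\rceil,\qquad\Delta=\beta^2\chi,\qquad\rho=\beta^2\nu^{1/3},$$
and put $\mu=M/(c_0E)$. The expected number of episodes with movement above $\mu$ is at most $M/\mu=c_0E$.

For small $\nu$ we have $1\le\beta\chi\nu^{-1/3}$ and $m\le\ell$. With implied constants independent of $\beta$, we get $E\asymp V/(\beta\chi)$ and $\mu\asymp\beta\nu^{1/3}/\chi$. Consequently $qE\ge1$ and
$$m\rho/\delta\le C\beta,\qquad\Delta\delta/\rho\le\beta^2,\qquad\Delta\mu(\rho^{-1}+\sqrt\ell)\le C\beta.$$
Thus (8) and (A) hold. The variation is at most $CE\Delta\le C\beta V\le V$, and $T\delta^2=\frac12\beta^4V^{4/3}T^{2/3}/M$.

### 8.3 Scalar Systems with Few Changes

It remains to prove the second term of (c) when $n=1$. We may assume $S\le N\le\sqrt{ST}$. With only $S$ pieces we cannot mask every episode, so the instance tries to guess the controller's offset.

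Keep $m=1$ and the values of $\ell$ and $E$ from part (a). Set
$$q=\frac S{40E},\qquad\Delta=c_0,\qquad\delta=\Big(\frac{S^2}{NT}\Big)^{1/6},\qquad\omega=\frac12\sqrt{\frac NT}.$$
Here $\delta$ is no longer tied to $\Delta\sqrt q$. The range of $N$ gives $2\omega\le\delta\le(S/T)^{1/6}$.

Choose $b$ as before. An episode with $b=0$ uses $\Theta_\circ$. An episode with $b=\Delta$ uses $\Theta(\Delta,g)$, with $g$ uniform on $[-\delta,\delta]$. There are at most $2\lceil S/4\rceil+1\le S$ pieces.

If the expected total loss exceeds $c_0E\ell\delta^2$, we are done by Lemma 2. Otherwise Step 1 of Lemma 8 applies with $\rho=\mu=0$. It gives an event $\mathcal A$ with $\mathbb P_0(\mathcal A)\ge0.9$. On this event the offset $k=k_{s_1}$ stays constant through the episode, and $\Delta|k|\le\delta/2$ by (11).

Condition on a history with $\Delta|k|\le\delta/2$. Under $\mathbb P_\Delta$, the event $|g+\Delta k|\le\omega$ has probability $\omega/\delta$. For each such $g$, the conditional means of the states differ from those under $\mathbb P_0$ by $(g+\Delta k_t)x_t$, up to sign. On $\mathcal A$, these differences have sum of squares at most $\omega^2C_1\ell\le C_1c_0$.

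Lemma 7 and averaging over histories give $\mathbb P_\Delta(\mathcal A)\ge0.8\,\omega/\delta$. Since $\delta$ is much smaller than $\Delta$, inequality (12) gives $\mathcal L\ge c\ell$ on $\mathcal A$. The expected total loss is therefore at least
$$c\,E\ell\,q\,\frac\omega\delta\ \ge\ cT\,\frac{S}{\delta\sqrt{NT}}\ =\ cT\delta^2\ =\ c\,(ST)^{2/3}N^{-1/3}.$$
Lemma 2 completes the proof of Theorem 3, and hence of Theorem 1. ∎

## 9 Concluding Thoughts

Added noise and rare changes of the gain give the same rate in $T$ for a stationary system. Under drift they do not. A gain that moves little learns about $B_t$ by comparing closed loops observed at different times, and a small drift in $A_t$ can spoil that comparison.

**Open questions.** The lower bounds extend to every class of dynamics that contains $\mathcal C$. The matching upper bounds are local, use knowledge of $V$ or $S$, and carry logarithmic factors that we have not optimized. We do not know whether the same trade-offs hold for an unknown variation budget, or under the weaker stabilization assumption of [9]. Our algorithm also relies on the dynamics being independent of its random offsets, so the rates may change if the system can react to them.

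## Appendix A: Proof of Lemma 2

By (3), the expected cost is finite exactly when $\mathbb E\sum_{t\le T}|\varepsilon_t|^2$ is, so we may assume both are finite. Put $P_t=P^*(\Theta_t)$. Let $f_t$ be the regret through time $t$, and define
$$\phi_t=\mathbb E\,x_{t+1}^\top P_tx_{t+1},\qquad L_t=\mathbb E\sum_{s\le t}|\varepsilon_s|^2.$$
Completing the square in the Bellman equation and summing gives
$$f_t+\phi_t=\sum_{s\le t}\mathbb E\,\varepsilon_s^\top(R+B_s^\top P_sB_s)\varepsilon_s+\sum_{s=2}^t\mathbb E\,x_s^\top(P_s-P_{s-1})x_s.$$

We have $\|P_s-P_{s-1}\|\le C\|\Theta_s-\Theta_{s-1}\|\le Cr$. By (3), the last sum is at most $CV+CrL_t$ in absolute value, with $C$ independent of $r$. For small $r$, it follows that
$$cL_t-CV\le f_t+\phi_t\le CL_t+CV.$$
Since $\phi_T\ge0$, this proves the upper bound.

For the lower bound, choose $\kappa\in(0,1)$ with $Q\succeq\kappa P^*(\Theta)$ on $\mathcal C$. Then
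$$f_{t+1}\ge f_t+\kappa\phi_t-C\ge(1-\kappa)f_t+\kappa cL_t-CV.$$
Induction from $f_1\ge-C$ gives $f_t\ge-CV/\kappa$ for all $t$. Applying the last display at $t=T-1$ gives $f_T\ge cL_{T-1}-CV$. ∎

## Appendix B: Proof of Lemma 3

With probability at least $1-T^{-4}$, all $|w_s|$ are at most $C\sqrt{\log T}$. By contraction, the same then holds for all $|x_s|$ and for the conditional means $\bar x_s=x_s-w_{s-1}$.

The entries of $\sum_Iw_sx_s^\top$ and $\sum_Iw_{s-1}\bar x_s^\top$ are sums of conditionally Gaussian martingale differences. Apply the exponential martingale inequality to them, and Bernstein's inequality to $\sum_I(w_{s-1}w_{s-1}^\top-I_n)$. A union bound shows that, outside a further event of probability $T^{-4}$, all three sums have norm at most $C|I|^{1/2}\log T$ on every interval. In the sums involving $w_{s-1}$ we omit $s=1$.

Since $x_sx_s^\top\succeq w_{s-1}w_{s-1}^\top+w_{s-1}\bar x_s^\top+\bar x_sw_{s-1}^\top$, these bounds imply $\mathcal G_T$.

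Now write
$$\Upsilon=\frac1{|I|}\sum_{s\in I}x_sx_s^\top,\qquad U=\frac1{|I|}\sum_{s\in I}\big(F(\Theta_s,K)-F(\Theta,K)\big)x_sx_s^\top,\qquad W=\frac1{|I|}\sum_{s\in I}w_sx_s^\top.$$
Then $\hat F_I=F(\Theta,K)+U\Upsilon^{-1}+W\Upsilon^{-1}$. On $\mathcal G_t$ we have $\|\Upsilon^{-1}\|\le C$, $\|U\|\le CD\log^2T$ and $\|W\|\le|I|^{-1/2}\log^2T$. This proves (i).

For (ii), the two trajectories satisfy
$$x_{s+1}-x_{s+1}'=F(\Theta_s,K_s)(x_s-x_s')+B_s(K_s-K_s')x_s'.$$
Contraction gives $|x_s-x_s'|\le C\|K-K'\|\log T$. Hence
$$\|\Upsilon-\Upsilon'\|\le C\|K-K'\|\log^2T,\qquad\|U-U'\|\le CD\|K-K'\|\log^2T.$$
It follows that $\|U\Upsilon^{-1}-U'\Upsilon'^{-1}\|\le CD\|K-K'\|\log^4T$. Bounding the two noise terms separately proves (ii). ∎
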